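# Superlinear convergence without second derivatives for $SC^1$ and nonsmooth minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The $SC^1$ property of the generalized Fischer–Burmeister merit function rests on Euler's identity for homogeneous functions. We show that identities of this type can replace second derivatives in minimization. For an $SC^1$ function of $n$ variables, we give a descent method that converges Q-superlinearly at minimizers with quadratic growth, and Q-quadratically if the gradient is strongly semismooth. It eventually uses $n+1$ evaluations of the function and its gradient per iteration. We prove that, asymptotically and in the worst case, every deterministic method needs $n$ evaluations to double the number of correct digits. We then drop differentiability. A local method with a fixed number of function and subgradient evaluations per iteration converges R-quadratically under quadratic growth and an approximate Euler identity. This covers finite maxima of $C^4$ functions under affine independence and strong second-order sufficiency, with $O(n^3)$ evaluations per iteration. If a parameter of the method is small enough, it also covers each local minimizer of almost every linear perturbation of a locally Lipschitz semialgebraic function.

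**Keywords** Complementarity · Merit function · $SC^1$ function · Euler's identity · Nonsmooth minimization · Superlinear convergence

## 1 Introduction

Given $F\colon\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. It is often solved by minimizing a merit function. For an integer $p\ge2$, Chen [5] studied

$$\phi_p(a,b)=\|(a,b)\|_p-a-b,\qquad \psi_p=\tfrac12\phi_p^2,\qquad \Psi_p(x)=\sum_{i=1}^n\psi_p(x_i,F_i(x)).$$

He proved that $\Psi_p$ is an $SC^1$ function whenever each $F_i$ is, and proposed applying Newton methods for $SC^1$ minimization [18, 21] to it. Those methods need generalized Hessians. We ask whether comparable speed is possible with only the following information.

**Definition 1.1** An *evaluation* of a locally Lipschitz function $f$ at $x$ returns $f(x)$ and one arbitrary element of the Clarke subdifferential $\partial f(x)$. A *first-order method* has access to $f$ only through evaluations.

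The difficulty is that an $SC^1$ function need not be twice differentiable at its minimizer. In several variables, the classical superlinear results for secant methods on nonsmooth equations assume differentiability at the solution [20] or a known composite structure [19, 24]. Recent work reduces the number of generalized Hessians but still uses them [1].

For nondifferentiable $f$, the corresponding question goes back to the 1970s; see [16]. The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [15] is superlinear in its serious steps, but its analysis gives no fixed bound on the evaluations between them. The bundle Newton method of Lewis and Wylie [13] uses Hessians, and survey descent [10] has a linear rate. For functions with quadratic growth and a regular active manifold, including generic semialgebraic functions, Davis and Jiang [8] reach accuracy $\varepsilon$ with $O(\log^3(1/\varepsilon))$ evaluations. Charisopoulos and Davis [4] obtain superlinear convergence for semismooth functions with sharp growth and known optimal value.

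Our starting point is the proof of [5, Prop. 3.2]. There, the remainder in the definition of semismoothness vanishes identically, which is Euler's identity for $\nabla\psi_p$. We show that approximate identities of this kind hold for broad classes of functions. Their coefficients are unknown, but each evaluation supplies one approximate *linear* equation for them. This leads to three results, none of which requires the optimal value to be known.

1. At a minimizer with quadratic growth of an $SC^1$ function, $n+1$ evaluations per iteration give Q-superlinear convergence. The convergence is Q-quadratic if the gradient is strongly semismooth (Theorem 4.1).
2. On a class of strongly convex functions with strongly semismooth gradients, the deterministic complexity lies between $n\log_2\log(1/\varepsilon)$ and $(n+1)\log_2\log(1/\varepsilon)$, up to additive constants depending on $n$ (Theorem 5.1).
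3. For nonsmooth functions with quadratic growth and an Euler identity in the sense of Definition 3.1, $O(\log\log(1/\varepsilon))$ evaluations suffice locally (Theorem 6.1). For convex functions of this kind, they suffice from any starting point (Corollary 6.1). The hypotheses hold for nondegenerate composite functions under strong second-order sufficiency, and for generic semialgebraic functions (Propositions 3.1 and 3.2).

The idea of solving Euler's identity for the minimizer is due to Jacobson and Oksman [11], who used it to minimize homogeneous functions in finitely many steps. When the optimal value $f^*$ is known, the method of [4] applied to $\sqrt{f-f^*}$ is the closest antecedent of the first result. The additional idea behind the third result is to treat the vector field in the identity as an unknown.

Below, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $G'(x)$ is the Jacobian of a map $G$. We count only evaluations, and assume that all other computations are exact.

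## 2 Preliminaries

This section fixes the terminology and collects three tools. A map $G$ that is Lipschitz near $x^*$ is *semismooth* at $x^*$ if it is directionally differentiable there and

$$G(x)-G(x^*)-V(x-x^*)=o(\|x-x^*\|),\qquad V\in\partial G(x).$$

It is *strongly semismooth* if the remainder is $O(\|x-x^*\|^2)$. A $C^1$ function is $SC^1$ if its gradient is semismooth everywhere. We use the calculus of [6] and the basic facts on semialgebraic sets in [3].

For a given point $x^*$, write $f^*=f(x^*)$ and $\Delta(x)=f(x)-f^*$. We say that $f$ has *quadratic growth* at $x^*$ if, for some $\mu>0$,

$$\Delta(x)\ge\mu\|x-x^*\|^2\quad\text{for all $x$ near $x^*$}.\tag{1}$$

The first tool is Wells' extension theorem, in an explicit form.

**Lemma 2.1** ([2]) *Let $E\subseteq\mathbb R^n$ be nonempty, and let $\eta\colon E\to\mathbb R$, $G\colon E\to\mathbb R^n$ and $\lambda>0$. There is a function on $\mathbb R^n$ with $\lambda$-Lipschitz gradient, whose value and gradient on $E$ are $\eta$ and $G$, if and only if*

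$$\eta(v)-\eta(u)-\tfrac12\langle G(u)+G(v),v-u\rangle+\tfrac1{4\lambda}\|G(v)-G(u)\|^2\le\tfrac\lambda4\|v-u\|^2$$

*for all $u,v\in E$. One such function is $\operatorname{conv}(\zeta+\frac\lambda2\|\cdot\|^2)-\frac\lambda2\|\cdot\|^2$, where $\operatorname{conv}$ denotes the convex envelope and*

$$\zeta(x)=\inf_{u\in E}\{\eta(u)+\langle G(u),x-u\rangle+\tfrac\lambda2\|x-u\|^2\}.$$

If $E$ is a cone and $\eta,G$ are positively homogeneous of degrees two and one, this extension is positively homogeneous of degree two.

For a submanifold $\mathcal M$, let $P_y$ be the orthogonal projector onto its tangent space at $y$, and let $\nabla_{\mathcal M}f$ be the gradient of $f|_{\mathcal M}$. The use of stratifications in the next lemma follows [7].

**Lemma 2.2** *Let $f\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. Then $\mathbb R^n$ is a finite disjoint union of semialgebraic $C^4$ submanifolds $\mathcal M$, with each $f|_{\mathcal M}$ of class $C^4$, that have the following property. For each $\bar x\in\mathcal M$ there are $C,\alpha>0$ such that*

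$$\|P_yg-\nabla_{\mathcal M}f(y)\|\le C\|x-y\|,\tag{2}$$

$$|f(x)-f(y)-\langle g,x-y\rangle|\le C\|x-y\|^{1+\alpha}\tag{3}$$

*for all $x\in\mathbb R^n$ and $y\in\mathcal M$ near $\bar x$, and all $g\in\partial f(x)$.*

*Proof* By [14], the graph of $f$ has a finite semialgebraic $C^4$ stratification satisfying Verdier's condition and Whitney's condition (b). That is, let $Y,Z$ be distinct strata, and let $u\in Y$ and $v\in Z$ tend to a point of $Y\cap\overline Z$. Then, uniformly over unit vectors $\tau\in T_uY$,

$$\operatorname{dist}(\tau,T_vZ)=O(\|u-v\|),\qquad \operatorname{dist}(u-v,T_vZ)=o(\|u-v\|).$$

Since $f$ is locally Lipschitz, no stratum has a vertical tangent. Hence the strata project to $C^4$ submanifolds on which $f$ is $C^4$.

The assertion is clear if $\mathcal M$ is open. Otherwise, first let $x$ lie in an open stratum. The bounded vector $(\nabla f(x),-1)$ is normal to the graph at $(x,f(x))$. Taking inner products with it gives (2), and gives (3) with right-hand side $o(\|x-y\|)$.

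Fix a compact semialgebraic neighborhood of $\bar x$ in $\mathcal M$. Consider the supremum of

$$|f(x)-f(y)-\langle\nabla f(x),x-y\rangle|/\|x-y\|$$

over $y$ in this neighborhood and $x$ in open strata with $\|x-y\|\le r$. It is a semialgebraic function of $r$, and it tends to zero with $r$ by compactness. It is therefore $O(r^\alpha)$ for some $\alpha>0$.

Finally, $\partial f(x)$ is the convex hull of the limits of gradients from the open strata [6, Thm. 2.5.1]. Both inequalities survive limits and convex combinations. □

The last tool is a form of the determinant argument used by Russo and Van Roy [22] to bound the eluder dimension of linear models.

**Lemma 2.3** *Let $a_1,\dots,a_m,b_1,\dots,b_m\in\mathbb R^D$ and $\omega>0$. Suppose that $\|a_i\|\le A$, $\|b_i\|\le1$ and $\langle a_i,b_i\rangle\ge1$ for all $i$, and that $|\langle a_i,b_j\rangle|\le\omega$ for $i<j$. Then*

$$1+mA^2/\omega^2\ge(m\omega^2)^{-m/D}.$$

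*Proof* Let $V_j=\omega^2I+\sum_{i\le j}a_ia_i^T$. Then $b_j^TV_{j-1}b_j\le m\omega^2$, so the Cauchy–Schwarz inequality gives

$$\frac{\det V_j}{\det V_{j-1}}=1+a_j^TV_{j-1}^{-1}a_j\ge\frac{\langle a_j,b_j\rangle^2}{b_j^TV_{j-1}b_j}\ge\frac1{m\omega^2}.$$

Multiply these inequalities, and use $\det V_0=\omega^{2D}$ and $\det V_m\le(\omega^2+mA^2)^D$. □

## 3 The Euler-type properties of $SC^1$ and nonsmooth functions

In this section we establish the identities on which both methods depend. We start with the $SC^1$ case.

**Lemma 3.1** *Let $f$ be $C^1$ near $x^*$, with $\nabla f(x^*)=0$ and $\nabla f$ semismooth at $x^*$. Then*

$$f(x)-f^*-\tfrac12\langle\nabla f(x),x-x^*\rangle=o(\|x-x^*\|^2).$$

*If $\nabla f$ is strongly semismooth at $x^*$, the remainder is $O(\|x-x^*\|^3)$.*

*Proof* The left-hand side is Lipschitz near $x^*$ and vanishes at $x^*$. Its gradient is almost everywhere equal to $\frac12[\nabla f(x)-\nabla^2f(x)(x-x^*)]$. Its Lipschitz constant on the ball of radius $r$ about $x^*$ is therefore $o(r)$, or $O(r^2)$ in the strongly semismooth case. □

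A nonsmooth function may grow quadratically along a curved manifold and linearly away from it. The field $\frac12(x-x^*)$ must then be replaced by a nonlinear one.

**Definition 3.1** Let $f$ be locally Lipschitz with quadratic growth at $x^*$. An *Euler pair of order $\alpha>0$* at $x^*$ consists of polynomial maps $X\colon\mathbb R^n\to\mathbb R^n$ and $Q\colon\mathbb R^n\to\mathbb R$, of degree at most two, such that

$$X(x^*)=0,\qquad\|X'(x^*)-I\|\le\tfrac12,\qquad Q\le f^*\ \text{ on }\mathbb R^n,$$

and, for some constant $C$,

$$|f(x)-\langle g,X(x)\rangle-Q(x)|\le C\Delta(x)^{1+\alpha}\tag{4}$$

for all $x$ near $x^*$ and all $g\in\partial f(x)$.

If (1) holds and $\nabla f$ is strongly semismooth at $x^*$, Lemma 3.1 shows that $(\frac12(x-x^*),f^*)$ is an Euler pair of order $\frac12$. If $f$ itself is strongly semismooth at $x^*$ and $\Delta(x)\ge\mu\|x-x^*\|$ nearby, then $(x-x^*,f^*)$ is an Euler pair of order one. The next two propositions treat functions with mixed growth.

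**Proposition 3.1** *Suppose that $f=\mathcal L+\sigma\circ G$ near $x^*$, where*

(a) *$\mathcal L$ is $C^3$ and $\nabla\mathcal L(x^*)=0$;*

(b) *$G\colon\mathbb R^n\to\mathbb R^r$ is $C^4$, $G(x^*)=0$, and $A=G'(x^*)$ is surjective;*

(c) *$\sigma$ is nonnegative, Lipschitz, semialgebraic and positively homogeneous of degree one;*

(d) *$H=\nabla^2\mathcal L(x^*)$ is positive definite on the span $S$ of the cone $\{e:\sigma(Ae)=0\}$.*

*Then $f$ has quadratic growth and an Euler pair at $x^*$. The order can be taken to be $\frac12$ if $\sigma$ is piecewise linear or is positive outside the origin.*

*Proof* Write $e=x-x^*$. Then

$$\Delta(x)=\tfrac12\langle He,e\rangle+\sigma(G(x))+O(\|e\|^3).\tag{5}$$

Suppose that (1) fails for every $\mu>0$. Then there are $e_k\to0$ with $\Delta(x^*+e_k)<\|e_k\|^2/k$ and $e_k/\|e_k\|\to u$. Dividing (5) by $\|e_k\|$ gives $\sigma(Au)=0$. Dividing it by $\|e_k\|^2$ and using $\sigma\ge0$ gives $\langle Hu,u\rangle\le0$. This contradicts (d), so (1) holds.

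Append $n-r$ linear functions of $e$ to $G$ to obtain a local $C^4$ diffeomorphism $\Xi$, and put $X_0(x)=\Xi'(x)^{-1}\Xi(x)$. This field is $C^3$ and satisfies

$$X_0(x)=e+O(\|e\|^2),\qquad G'(x)X_0(x)=G(x).$$

Every $g\in\partial f(x)$ has the form $\nabla\mathcal L(x)+G'(x)^T\xi$ with $\xi\in\partial\sigma(G(x))$. Euler's identity $\langle\xi,v\rangle=\sigma(v)$ holds for gradients of $\sigma$ at $v$, and hence for all $\xi\in\partial\sigma(v)$. Therefore

$$f(x)-\langle g,X_0(x)\rangle=\mathcal L(x)-\langle\nabla\mathcal L(x),X_0(x)\rangle=f^*-\tfrac12\langle He,e\rangle+O(\|e\|^3).\tag{6}$$

Let $P$ be the orthogonal projector onto $S^\perp$. By (d), $H+KP$ is positive definite for some $K>0$. Let $X$ be the second-order Taylor polynomial of $X_0$ at $x^*$, and let

$$Q(x)=f^*-\tfrac12\langle(H+KP)e,e\rangle.$$

By (6), the left-hand side of (4) is $O(\|e\|^3+\|Pe\|^2)$.

The Łojasiewicz inequality on the unit sphere, extended by homogeneity, gives

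$$\|Pe\|\le C\|e\|^{1-\theta}\sigma(Ae)^\theta$$

for some $\theta\in(0,1]$. We may take $\theta=1$ if $\sigma$ is positive outside the origin. By Hoffman's error bound, we may also do so if $\sigma$ is piecewise linear. By (5) and (1), $\sigma(Ae)=\Delta(x)+O(\|e\|^2)=O(\Delta(x))$. Thus $\|Pe\|^2=O(\Delta(x)^{1+\theta})$, and (4) holds with $\alpha=\min\{\theta,\frac12\}$. □

For example, let $f=\max_{0\le i\le r}f_i$, where the $f_i$ are $C^4$ and active at $x^*$, with affinely independent gradients there. Suppose that $\sum\lambda_i\nabla f_i(x^*)=0$, with $\lambda_i\ge0$ and $\sum\lambda_i=1$. Take

$$\mathcal L=\sum_{i=0}^r\lambda_if_i,\qquad G_i=f_i-f_0,\qquad\sigma(v)=\max\{0,v_1,\dots,v_r\}-\sum_{i=1}^r\lambda_iv_i.$$

Then (d) is the strong second-order sufficient condition, and the order is $\frac12$. Some multipliers may vanish, so strict complementarity is not required. The representation in Proposition 3.1 is modeled on Shapiro's decomposable functions [23].

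The generic growth properties derived in the next proof are known [7, 8, 9]. We include the argument to keep the paper self-contained.

**Proposition 3.2** *Let $f\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. For almost every $w\in\mathbb R^n$, the function $f_w=f-\langle w,\cdot\rangle$ has quadratic growth and an Euler pair, of some positive order, at each of its local minimizers.*

*Proof* It suffices to treat the minimizers in one manifold $\mathcal M$ of Lemma 2.2. On its normal bundle, which has dimension $n$, define $\Theta(y,\nu)=\nabla_{\mathcal M}f(y)+\nu$. A point $y$ is critical for $f_w|_{\mathcal M}$ exactly when $w=\Theta(y,\nu)$ for some $\nu$. It is a nondegenerate critical point if $\Theta$ is regular at $(y,\nu)$.

Let $Z$ be the set of pairs $(y,\nu)$ for which $y$ is a local minimizer of $f_{\Theta(y,\nu)}$ on $\mathbb R^n$. This set is semialgebraic, so $Z\setminus\operatorname{int}Z$ has dimension less than $n$. Together with Sard's theorem, this shows that almost every $w$ is a regular value of $\Theta$ outside $\Theta(Z\setminus\operatorname{int}Z)$.

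Fix such a $w$ and a local minimizer $x^*\in\mathcal M$ of $f_w$. Inequalities (2) and (3) are unaffected by linear perturbations, so we now write $f$ for $f_w$. Nondegeneracy gives

$$\Delta(y)\ge c\|y-x^*\|^2\quad\text{for $y\in\mathcal M$ near $x^*$},\tag{7}$$

with $c>0$. Let $\{u_i\}$ be an orthonormal basis of the normal space at $x^*$. The pair corresponding to $x^*$ is interior to $Z$, so $x^*$ locally minimizes each $f\pm\epsilon\langle u_i,\cdot\rangle$ for some $\epsilon>0$. After decreasing $c$, we obtain

$$\Delta(x)\ge c\|(I-P_{x^*})(x-x^*)\|\quad\text{for $x$ near $x^*$}.\tag{8}$$

Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is $C^3$ near $x^*$. For $x$ near $x^*$, put $y=\pi(x)$ and $v=x-y$. Since $P_yv=0$, (8) gives $f(x^*+v)-f^*\ge\frac c2\|v\|$. By (2) and the chain rule along curves, the function $y'\mapsto f(y'+v)-f(y')$ has Lipschitz constant $O(\|v\|)$ on $\mathcal M$ near $x^*$. Hence $f(x)-f(y)\ge\frac c4\|v\|$ for $x$ sufficiently close to $x^*$. With (7), this yields

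$$\Delta(x)\ge\tfrac c4\big(\|x-y\|+\|y-x^*\|^2\big).\tag{9}$$

In particular, (1) holds.

Now define

$$X_0(x)=x-y+\tfrac12P_y(y-x^*),\qquad y=\pi(x).$$

This field is $C^3$, with $X_0(x^*)=0$ and $X_0'(x^*)=I-\frac12P_{x^*}$. Lemma 3.1, applied to the $C^3$ function $f\circ\pi$, gives

$$\tfrac12\langle\nabla_{\mathcal M}f(y),y-x^*\rangle=f(y)-f^*+O(\|y-x^*\|^3).$$

Combining this with (2) and (3), we find for $g\in\partial f(x)$ that

$$\langle g,X_0(x)\rangle=\Delta(x)+O\big(\|x-y\|^{1+\alpha}+\|x-y\|\,\|y-x^*\|+\|y-x^*\|^3\big).$$

By (9), the remainder is $O(\Delta(x)^{1+\min\{\alpha,1/2\}})$. Replacing $X_0$ by its second-order Taylor polynomial $X$ adds an error $O(\|x-x^*\|^3)=O(\Delta(x)^{3/2})$. Thus $(X,f^*)$ is an Euler pair. □

## 4 A descent method for $SC^1$ functions

By Lemma 3.1, the affine functions $z\mapsto f(y)+\frac12\langle\nabla f(y),z-y\rangle$ nearly agree at $x^*$ when the points $y$ are close to $x^*$. The method in this section chooses $n+1$ of them so that their point of agreement is well determined.

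**Algorithm 4.1**

(Step 0) Choose $x^0\in\mathbb R^n$, and set $\kappa:=1$ and $k:=0$.

(Step 1) Set $y^0:=x^k$, $g^0:=\nabla f(x^k)$ and $s:=\kappa\|g^0\|$. Stop if $g^0=0$.

(Step 2) For $i=1,\dots,n$, choose a unit vector $v^i$ orthogonal to $g^j-g^0$ for all $1\le j<i$, with $\langle g^0,v^i\rangle\le0$. Evaluate $f$ and $g^i:=\nabla f(y^i)$ at $y^i:=x^k+sv^i$.

(Step 3) Test whether

$$\langle g^i-g^0,v^i\rangle\ge\|g^0\|,\qquad i=1,\dots,n.\tag{10}$$

If so, go to Step 4. Otherwise, double $\kappa$ if $\kappa^2\|g^0\|\le1$, and go to Step 5.

(Step 4) With $\ell_i(z):=f(y^i)+\frac12\langle g^i,z-y^i\rangle$, solve

$$\ell_i(z)=\ell_0(z),\qquad i=1,\dots,n.\tag{11}$$

If $\|z-x^k\|\le\|g^0\|^{1/2}$ and $f(z)\le f(x^k)-\|g^0\|^3$, set $x^{k+1}:=z$ and go to Step 6.

(Step 5) Set $x^{k+1}:=x^k-tg^0$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ for which $f(x^k-tg^0)\le f(x^k)-\frac t2\|g^0\|^2$.

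(Step 6) Increase $k$ by one and return to Step 1.

Let $A$ be the matrix with rows $(g^i-g^0)^T/s$. Under (10), each row has distance at least $1/\kappa$ from the span of the preceding rows. Hence

$$|\det A|\ge\kappa^{-n},\tag{12}$$

and (11) has a unique solution. We assume from now on that the algorithm does not stop.

**Theorem 4.1** *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^1$. Every accumulation point of $\{x^k\}$ is stationary. Suppose that $f$ has quadratic growth at an accumulation point $x^*$, and that $\nabla f$ is semismooth at $x^*$. Then $x^k\to x^*$ Q-superlinearly, and all but finitely many iterations use $n+1$ evaluations. If $\nabla f$ is strongly semismooth at $x^*$, the convergence is Q-quadratic.*

*Proof* The values $f(x^k)$ decrease, so they converge if there is an accumulation point. Near a nonstationary point, both kinds of step reduce $f$ by an amount bounded away from zero. This proves the first assertion.

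Choose a ball about $x^*$ on which (1) holds. We have $f(x^k)\downarrow f^*$, and each step has length at most $\max\{\|g^0\|,\|g^0\|^{1/2}\}$. For large $k$, an iterate in the ball is therefore so close to $x^*$ that its successor is also in the ball. It follows that $x^k\to x^*$.

Let $L$ be a Lipschitz constant of $\nabla f$ near $x^*$, and put $r=\|x^k-x^*\|$. By Lemma 3.1 and (1),

$$\langle\nabla f(y),y-x^*\rangle\ge\mu\|y-x^*\|^2\quad\text{for $y$ near $x^*$}.$$

Thus $\mu r\le\|g^0\|\le Lr$ for large $k$. If $k$ is large and $\kappa^2\|g^0\|\le1$, then $s\le\|g^0\|^{1/2}$ is small, and

$$\langle g^i-g^0,v^i\rangle\ge\langle\nabla f(x^*+sv^i),v^i\rangle-Lr\ge\mu s-Lr\ge(\mu\kappa-L/\mu)\|g^0\|.$$

Consequently $\kappa$ is doubled only finitely often. Once it is constant, $\kappa^2\|g^0\|\le1$ eventually holds, so (10) must hold for all large $k$.

For these $k$, the numbers $s$ and $r$ are comparable. The rows of $A$ have norm at most $L$, so (12) bounds $\|A^{-1}\|$ independently of $k$. By (11) and Lemma 3.1,

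$$\tfrac s2A(x^*-z)=\big(\ell_i(x^*)-\ell_0(x^*)\big)_{i=1}^n=o(r^2).$$

Hence $\|z-x^*\|=o(r)$. In the strongly semismooth case, the same argument gives $O(r^2)$.

Finally, $\|z-x^k\|=O(r)$ and $f(x^k)-f(z)\ge\mu r^2-o(r^2)$. So $z$ is accepted for all large $k$, and the only new evaluations are at $y^1,\dots,y^n,z$. □

An evaluation of $\Psi_p$ needs $F(x)$ and one product of $F'(x)^T$ with a vector. For the NCP we obtain the following result, which does not assume strict complementarity.

**Corollary 4.1** *Let $p\ge2$ be an integer, let $F$ be strongly monotone, and let each $F_i$ be $SC^1$. From any starting point, Algorithm 4.1 applied to $\Psi_p$ converges Q-superlinearly to the solution of the NCP. The convergence is Q-quadratic if $F'$ is strongly semismooth.*

*Proof* By [5, Lemmas 2.4 and 4.1, Prop. 3.2], $\Psi_p$ is $SC^1$, its level sets are bounded, and its stationary points solve the NCP. So some accumulation point $x^*$ is a solution.

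Let $e=x-x^*$ and $u=F(x)-F(x^*)$. The mean value theorem gives

$$\phi_p(x_i,F_i(x))=-a_ie_i-b_iu_i,\qquad a_i,b_i\ge0,\quad a_i+b_i\ge2-2^{1/p},$$

because $(1-a_i,1-b_i)$ lies in the dual unit ball of the $p$-norm. By strong monotonicity, some index satisfies $e_iu_i\ge c\|e\|^2$ with a fixed $c>0$. Near $x^*$ both factors are $O(\|e\|)$. They therefore have the same sign, and each has modulus at least a fixed multiple of $\|e\|$. This proves (1).

The map $\nabla\psi_p$ is Lipschitz [5, Lemma 3.1] and positively homogeneous, and its Jacobian is locally Lipschitz outside the origin. It is thus strongly semismooth, and so is $\nabla\Psi_p$ when $F'$ is. Now apply Theorem 4.1. □

## 5 A lower bound for $SC^1$ functions

We now show that the number $n+1$ cannot be reduced below $n$. Let $\mathcal F_n$ consist of the $C^1$ functions on $\mathbb R^n$ that attain the minimum value zero at a point $x^*$ with $\|x^*\|\le1$, are $C^\infty$ outside $x^*$, and satisfy

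$$\|\nabla^2f(x)-I\|\le\tfrac12,\qquad\|\nabla f(x)-\nabla^2f(x)(x-x^*)\|\le\|x-x^*\|^2\qquad(x\ne x^*).\tag{13}$$

These functions are strongly convex, and their gradients are globally Lipschitz and strongly semismooth.

The proof uses a resisting oracle, as in [17]. Its main ingredient is a lemma that moves the center of a homogeneous function without changing the answers already given.

Let $\mathcal H(\lambda)$ be the set of $C^1$ functions $h$, positively homogeneous of degree two, for which $v\mapsto\nabla h(v)-v$ is $\lambda$-Lipschitz. The *jet* of $h$ at $v$ is $(h(v),\nabla h(v))$. For finite sets $Y,U\subset\mathbb R^n$, let $\Lambda(Y,U)$ be the union of the sets

$$\operatorname{aff}\{y,y'\}\quad(y,y'\in Y),\qquad y+\mathbb Ru\quad(y\in Y,\ u\in U).$$

Each of these sets is a point or a line.

**Lemma 5.1** *Let $h\in\mathcal H(\lambda)$ with $\frac18\le\lambda\le\frac14$, and let $0<\epsilon\le\frac1{100}$. Suppose that $\operatorname{dist}(c,\Lambda(Y,U))\ge d>0$, that $\|w\|\le\epsilon d$, and that $w\perp\nabla h(y-c)$ for all $y\in Y$. Then there is $\hat h\in\mathcal H(\lambda+8\epsilon)$ that has the same jets as $h$ on $U$, and whose jet at $y-c-w$ equals that of $h$ at $y-c$ for every $y\in Y$.*

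*Proof* Consider the points $t(y-c)$ and $tu$, where $t\ge0$, $y\in Y$ and $u\in U$. Give the former the weight $t$ and the latter the weight zero. Move each point by $-w$ times its weight, carrying its jet with it.

Take two such points $v_1,v_2$. Let $e=v_2-v_1$, and let $\delta$ be the second weight minus the first. If $\delta\ne0$, then $c+e/\delta\in\Lambda(Y,U)$. In all cases, therefore, $\|\delta w\|\le\epsilon\|e\|$. The difference after the move is $\hat e=e-\delta w$, and $\|\hat e\|\ge(1-\epsilon)\|e\|$. In particular, the moved jets are well defined.

Put

$$J=\nabla h(v_2)-\nabla h(v_1),\qquad T=h(v_2)-h(v_1)-\tfrac12\langle\nabla h(v_1)+\nabla h(v_2),e\rangle,$$

and define $\hat T$ in the same way with $\hat e$ in place of $e$. Lemma 2.1, applied to $h-\frac12\|\cdot\|^2$, gives

$$T+\tfrac1{4\lambda}\|J-e\|^2\le\tfrac\lambda4\|e\|^2.$$

If $\delta\ne0$, at least one of the two gradients is orthogonal to $w$. Hence

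$$|\hat T-T|=\tfrac12|\langle J,\delta w\rangle|\le\epsilon\|e\|^2.$$

Since $\|J-e\|\le\lambda\|e\|$ and $\epsilon\le\lambda$, we also have $\|J-\hat e\|^2\le\|J-e\|^2+3\lambda\epsilon\|e\|^2$. With $\hat\lambda=\lambda+8\epsilon$, it follows that

$$\hat T+\tfrac1{4\hat\lambda}\|J-\hat e\|^2\le\tfrac{\lambda+7\epsilon}4\|e\|^2\le\tfrac{\hat\lambda}4\|\hat e\|^2.$$

Thus the moved jets, minus the jets of $\frac12\|\cdot\|^2$, satisfy Lemma 2.1 with constant $\hat\lambda$. They are homogeneous data on a cone, so they have a homogeneous extension. Adding $\frac12\|\cdot\|^2$ to it gives $\hat h$. □

**Theorem 5.1** *There is a constant $C_n$ with the following property. For every deterministic first-order method and every integer $M\ge1$, there is $f\in\mathcal F_n$ for which the first $nM$ evaluation points all have distance at least $\exp(-C_n2^M)$ from $x^*$.*

*Let $N(\varepsilon)$ be the least worst-case number of evaluations with which a deterministic method reaches an evaluation point within $\varepsilon$ of $x^*$ on $\mathcal F_n$. For fixed $n$, as $\varepsilon\to0$,*

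$$n\log_2\log(1/\varepsilon)-O(1)\le N(\varepsilon)\le(n+1)\log_2\log(1/\varepsilon)+O(1).$$

*Proof* Fix a smooth function $\chi\colon\mathbb R^n\to[0,1]$ that equals one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. Let $\gamma\in(0,\frac1{10})$ be a small constant, and put $\epsilon_k=1/(200k^2)$. Start with $a_0=0$, $R_0=1$ and $h=\frac12\|\cdot\|^2\in\mathcal H(\frac18)$.

We answer the queries in phases $m=0,\dots,M-1$, each containing $n$ queries. At the start of phase $m$, all earlier queries will have distance at least $R_m$ from $a_m$. Put $\chi_j(x)=\chi((x-a_j)/R_j)$ and $\chi_{-1}=1$. During phase $m$ the answers are those of

$$f(x)=\sum_{j=0}^m(\chi_{j-1}(x)-\chi_j(x))\,h(x-a_j)+\chi_m(x)\,h(x-c),\tag{14}$$

where $h$ and $c$ may still change.

Let $Y$ be the set of queries answered in the present phase. Let $U$ consist of the vectors $x-a_j$, where $j\le m$ and $x$ is any query answered so far. The answers already given depend only on the jets of $h$ on $U$ and on $Y-c$. We begin the phase with $c=a_m$ and $d=\gamma R_m^2$. Whenever a query arrives, we will have $\operatorname{dist}(c,\Lambda(Y,U))\ge d$.

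Suppose that the $k$th query $x$ arrives and is the $i$th of its phase. Let $Y^+,U^+$ be the sets obtained by including it, and put

$$W=\{\nabla h(y-c):y\in Y\}^\perp,\qquad r=\epsilon_kd,\qquad d^+=r/(4k^3).$$

Then $\dim W\ge n-i+1$. We choose $w\in W$ with $\|w\|\le r$ as follows.

If $i<n$, take a two-dimensional disc of radius $r$ about $c$ in $c+W$. The set $\Lambda(Y^+,U^+)$ consists of at most $2k^3$ points and lines. The $d^+$-neighborhood of each covers an area of at most $4rd^+$ in the disc. The total is at most $2r^2<\pi r^2$, so we can arrange that $\operatorname{dist}(c+w,\Lambda(Y^+,U^+))\ge d^+$.

If $i=n$, take $\|w\|=r$ and choose its sign so that $\|c+w-x\|\ge r$. Then $\operatorname{dist}(c+w,Y^+)\ge d^+$.

In either case, apply Lemma 5.1 to $Y,U$, and replace $(h,c,d)$ by $(\hat h,c+w,d^+)$. This preserves all earlier answers. Then answer the new query by (14). Since $8\sum\epsilon_k<\frac18$, the parameter $\lambda$ never exceeds $\frac14$.

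At the end of the phase, set $a_{m+1}=c$ and $R_{m+1}=d$. Then

$$\|a_{m+1}-a_m\|\le\frac{\gamma R_m^2}{100},\qquad R_{m+1}=\gamma R_m^2\prod_{k=nm+1}^{n(m+1)}\frac1{800k^5}.\tag{15}$$

All queries so far have distance at least $R_{m+1}$ from $a_{m+1}$, as required. By (15), $2^{-m}\log(1/R_m)$ is bounded by a constant $C_n$. So $x^*=a_M$ has the asserted distance from all $nM$ queries.

It remains to produce a member of $\mathcal F_n$ with these answers. We first make $h$ smooth outside the origin; for $n=1$ it already is. Average $h(Ov)$ over rotations $O$, using a smooth density concentrated near the identity. The average belongs to $\mathcal H(\frac14)$, is smooth outside the origin, and is arbitrarily $C^1$-close to $h$ on the unit sphere.

Next restore the jets on the finitely many rays used in the answers. To do so, add $\|v\|^2b(v/\|v\|)$, with $b$ taken from a fixed finite-dimensional space of smooth interpolating functions on the sphere. The coefficients of $b$ can be made arbitrarily small. We may therefore assume that $h\in\mathcal H(\frac13)$ is smooth outside the origin.

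Let $f$ be given by (14) with $m=M-1$ and $c=x^*$. By (15), $\|a_j-x^*\|\le\gamma R_j^2$, and $\chi_{j-1}=1$ on the support of $\chi_j$. The function $f$ is $C^1$, is smooth outside $x^*$, and equals $h(\cdot-x^*)$ near $x^*$. Euler's identity gives

$$\nabla h(x-a_j)-\nabla^2h(x-a_j)(x-x^*)=\nabla^2h(x-a_j)(x^*-a_j).\tag{16}$$

Consider the disjoint shells $R_j/2\le\|x-a_j\|\le R_j$ for $j<M$. Outside them, $f$ locally equals some $h(\cdot-a_j)$, where either $j=M$ or $\|x-x^*\|\ge R_j/3$. There (13) follows from (16).

On the $j$th shell, $R_j/3\le\|x-x^*\|\le2R_j$ and

$$f=(1-\chi_j)h(\cdot-a_j)+\chi_jh(\cdot-a_{j+1}).$$

The two translates of $h$ differ by $O(\gamma R_j^3)$, and their gradients differ by $O(\gamma R_j^2)$. Terms containing derivatives of $\chi_j$ thus contribute $O(\gamma R_j^2)$ to $\nabla f$ and $O(\gamma R_j)$ to $\nabla^2f$, with constants depending only on $\chi$. Together with (16), this proves (13) if $\gamma$ is small enough. Hence $f\in\mathcal F_n$, and the lower bounds follow.

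For the upper bound, use Step 2 and equation (11) with $\kappa=2$. By (13), the test (10) always holds, and the remainder in Lemma 3.1 is at most $\frac16\|x-x^*\|^3$. The proof of Theorem 4.1 then gives $\|z-x^*\|\le K_n\|x^k-x^*\|^2$, uniformly on $\mathcal F_n$. The step $x\mapsto x-\nabla f(x)$ at least halves the error, so a fixed number of such steps from the origin brings it below $1/(2K_n)$. After that, every $n+1$ evaluations square the bound on $K_n\|x^k-x^*\|$. □

## 6 A first-order method for nonsmooth functions

In this section $f$ is only locally Lipschitz. The method keeps all candidates for an Euler pair that agree with the evaluations made in the current iteration. It selects a candidate predicting the lowest optimal value, and evaluates $f$ at the zero of that candidate's vector field. There the subgradient drops out of (4). So either the new value is nearly optimal, or the candidate is strongly contradicted. Selecting the lowest prediction is the principle of Kelley's method [12] and of the optimistic algorithms in [22].

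Fix $x\in\mathbb R^n$ and $R>0$. A triple $(X,Q,t)$ is *admissible at $(x,R)$* if

$$X(x+e)=b+Be+\Gamma(e,e),\qquad Q(x+e)=f(x)+q_0+\langle q_1,e\rangle+\langle Q_2e,e\rangle,$$

where $\Gamma$ is a symmetric bilinear map, $Q_2$ is a symmetric matrix, and

$$\|b\|\le2R,\quad\|B-I\|\le\tfrac23,\quad\|\Gamma\|_F\le\tfrac1{200R},\quad\|(q_0,q_1,Q_2)\|_F\le\tfrac1R,\quad Q\le t\ \text{ on }\mathbb R^n.$$

Here $\|\cdot\|_F$ is the Euclidean norm of all entries. Each of these constraints can be written as a linear matrix inequality.

For an admissible triple, the map $e\mapsto e-X(x+e)$ has Lipschitz constant at most $\frac23+\frac{16}{200}<\frac34$ on the ball $\|e\|\le8R$. Since $\|b\|\le2R$, it maps this ball into itself. Thus $X$ has exactly one zero within $8R$ of $x$, and finding it needs no evaluation of $f$.

For a parameter $\beta>0$, put

$$D=1+\tfrac12(n+1)^2(n+2),\qquad q=\lceil6/\beta\rceil+1,\qquad m=qD.\tag{17}$$

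**Algorithm 6.1**

(Step 0) Choose $x^0\in\mathbb R^n$, $R_0\in(0,1)$ and $\beta>0$. Evaluate $f(x^0)$ and set $k:=0$.

(Step 1) For $j=1,\dots,m$, do the following.

(a) Find $(X_j,Q_j,t_j)$ minimizing $t$ among the triples that are admissible at $(x^k,R_k)$ and satisfy

$$|f(y^i)-\langle g^i,X(y^i)\rangle-Q(y^i)|\le R_k^\beta\,(f(y^i)-t),\qquad1\le i<j.\tag{18}$$

Stop if there is no such triple.

(b) Let $y^j$ be the zero of $X_j$ within $8R_k$ of $x^k$. Evaluate $f(y^j)$ and $g^j\in\partial f(y^j)$.

(Step 2) Let $x^{k+1}$ be a point among $y^1,\dots,y^m$ with the least value of $f$. Set $R_{k+1}:=R_k^2$, increase $k$ by one, and return to Step 1.

The problem in Step 1(a) is a semidefinite program. Its minimum is attained whenever it is feasible, because the coefficients are bounded and $t\ge Q(x^k)$.

**Theorem 6.1** *Let $f$ be locally Lipschitz, with quadratic growth and an Euler pair of order $\alpha$ at $x^*$. For every $\beta\in(0,\alpha)$ there is $\bar R\in(0,1)$ with the following property. If $\|x^0-x^*\|\le R_0\le\bar R$, then Algorithm 6.1 never stops and*

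$$\|x^k-x^*\|\le R_0^{2^k}\qquad(k\ge0),$$

*whichever subgradients are returned. In particular, a point within $\varepsilon$ of $x^*$ is found with at most $m\log_2\log(1/\varepsilon)+O(1)$ evaluations, where $m$ is given by (17).*

*Proof* It suffices to consider one iteration with $\|x^k-x^*\|\le R$, where $R=R_k$ is sufficiently small, and to prove that $\|x^{k+1}-x^*\|\le R^2$. The constants below are independent of $R$, of $x^k$ and of the returned subgradients. Put $\omega=R^\beta$, and let $(X_*,Q_*)$ be the Euler pair.

We first show that $(X_*,Q_*,f^*)$ is feasible in every subproblem. We have

$$\|X_*(x^k)\|\le\tfrac32R+O(R^2),\qquad\|X_*'(x^k)-I\|\le\tfrac12+O(R),$$

and the remaining coefficients are bounded. So the triple is admissible for small $R$. Each $y^i$ lies within $9R$ of $x^*$, whence $0\le\Delta(y^i)=O(R)$. Since $\beta<\alpha$, (4) implies (18) for small $R$.

The algorithm therefore does not stop. As the feasible sets decrease with $j$,

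$$t_1\le t_2\le\dots\le t_m\le f^*.$$

Define $\gamma_j=f(y^j)-t_j$ and $\gamma=\min_j\gamma_j$. Then

$$0\le\Delta(x^{k+1})\le\gamma.\tag{19}$$

If $\gamma=0$, then $x^{k+1}=x^*$ by (1). Assume that $\gamma>0$, and consider the residuals

$$E_{ij}=f(y^i)-\langle g^i,X_j(y^i)\rangle-Q_j(y^i).$$

For $i<j$, (18) gives

$$|E_{ij}|\le\omega(f(y^i)-t_j)\le\omega\gamma_i.\tag{20}$$

On the other hand, $X_j(y^j)=0$ and $Q_j\le t_j$ give

$$E_{jj}=f(y^j)-Q_j(y^j)\ge\gamma_j.\tag{21}$$

Let $\theta_j\in\mathbb R^D$ list the number one, followed by the coefficients of $X_j(x^k+e)$ and $Q_j(x^k+e)-f(x^k)$ as polynomials in $e$. Then $E_{ij}=\langle\varphi_i,\theta_j\rangle$ for a vector $\varphi_i$ independent of $j$. Up to sign, the entries of $\varphi_i$ are $f(y^i)-f(x^k)$, the monomials of degree at most two in $y^i-x^k$, and the products of these monomials with the components of $g^i$. Hence, for some constant $K$,

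$$\|\varphi_i\|\le K,\qquad\|\theta_j\|\le K/R.$$

By (20) and (21), Lemma 2.3 applies to

$$a_i=\frac{K\varphi_i}{R\gamma_i},\qquad b_j=\frac{R\theta_j}K,\qquad A=\frac{K^2}{R\gamma}.$$

It yields

$$1+\frac{mK^4}{R^2\gamma^2\omega^2}\ge(m\omega^2)^{-q}.$$

For small $R$ the right-hand side is at least two. Since $\beta(q-1)\ge6$, we obtain

$$\gamma\le K'\omega^{q-1}/R\le K'R^5,\qquad K'=\sqrt2\,K^2m^{(q+1)/2}.$$

If also $K'R\le\mu$, then (1) and (19) give $\|x^{k+1}-x^*\|\le R^2$. Induction on $k$ completes the proof. □

For Euler pairs of order $\frac12$, one can take $\beta=\frac25$ and $m=16D=O(n^3)$. This includes the finite maxima discussed after Proposition 3.1. The method is not told the pieces of $f$, their number, or which of them are active. In the setting of Proposition 3.2, the theorem applies for every sufficiently small $\beta$, with a threshold depending on the function and the minimizer.

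The initial radius need not be known if a slowly convergent method is available. Suppose that an auxiliary method, after $N$ evaluations, designates one of its evaluation points $u^N$. In round $i=1,2,\dots$, continue that method until it has made $2^i$ evaluations in total. Then run Algorithm 6.1 from $u^{2^i}$ with $R_0=1/(i+1)$, until it stops or has made $2^i$ new evaluations. Let $\hat f_N$ be the least value among the first $N$ evaluations of this combined method.

**Corollary 6.1** *Let $f$, $x^*$ and $\beta$ be as in Theorem 6.1, and suppose that $\|u^N-x^*\|=O(N^{-a})$ for some $a>0$. Then*

$$\hat f_N-f^*\le\exp\big(-2^{N/(6m)}\big)\quad\text{for all large $N$}.$$

*If $f$ is also convex, the normalized subgradient method with step lengths $1/\sqrt k$ can serve as the auxiliary method, from any starting point.*

*Proof* The first $i$ rounds use at most $3\cdot2^i$ evaluations. Take the largest $i$ with $3\cdot2^i\le N$, so that $2^i>N/6$. For large $N$ we have $\|u^{2^i}-x^*\|\le1/(i+1)\le\bar R$. Round $i$ then completes $k=\lfloor2^i/m\rfloor$ iterations. With $L$ a Lipschitz constant of $f$ near $x^*$, we obtain for large $N$

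$$\hat f_N-f^*\le L(i+1)^{-2^k}\le\exp(-2^{k+1})\le\exp\big(-2^{N/(6m)}\big).$$

For convex $f$, the best point $u^N$ of the subgradient method satisfies $\Delta(u^N)=O(N^{-1/2}\log N)$ [17, Sect. 3.2]. Convexity and (1) then give $\|u^N-x^*\|=O(N^{-1/5})$. □

## 7 Conclusions

We have shown that the homogeneity behind the $SC^1$ property of $\psi_p$ can be used directly by first-order methods. Under quadratic growth, a strongly semismooth gradient allows a quadratically convergent step with $n+1$ evaluations, and no deterministic method can guarantee this with fewer than $n$. With an unknown vector field in Euler's identity, the same principle gives R-quadratic convergence for the nonsmooth functions of Sect. 3, at a fixed number of evaluations per iteration.

Several questions remain. We have not closed the gap between $n$ and $n+1$ in Theorem 5.1, and we do not know whether the factor $n^3$ in Theorem 6.1 is necessary. Algorithm 6.1 solves a semidefinite program with $O(n^3)$ variables for each evaluation, and we make no claim about its practical efficiency. Cheaper subproblems, and numerical tests of both methods, are left for future work.
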